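\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\Ot}{\widetilde O}
\newcommand{\cY}{\mathcal Y}
\newcommand{\rsum}{\sideset{}{^*}\sum}
\numberwithin{equation}{section}

\title{Universality of the Critical Window in Dense and Diluted\\ Mean-Field Spin Glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider zero-field Ising models with mean-field pair interactions whose disorder is Gaussian, or Poissonian with bounded couplings. The class contains the Sherrington--Kirkpatrick (SK) model, the Viana--Bray model with bounded symmetric couplings at bounded mean degree, and the likelihood ratio of the symmetric two-community Poisson block model. We prove that, in the window of width $N^{-1/3}$ around the transition, these models have one scaling limit, jointly in the temperature and in perturbations of the disorder. The mean and variance of the log-partition function, with its extensive part removed, are $-\frac1{12}\log N$ and $\frac16\log N$ plus convergent terms, whose dependence on the model is explicit. Combined with known results for the SK model, this gives the Airy overlap law at criticality, and a Tracy--Widom component of the free energy just below it, on random graphs of bounded mean degree. For the SK model we also prove that the critical disorder-chaos profile converges in the integrated sense proposed by Tierz. The proof of the scaling limit uses no random matrix theory.
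\end{abstract}

\section{Introduction}

The Sherrington--Kirkpatrick model~\cite{SK} and its diluted counterpart, the Viana--Bray model~\cite{VB}, have a continuous transition at zero field. It occurs at $\beta=1$ in the first model, and at $d\,\E\tanh^2(\beta J)=1$ in the second, where $d$ is the mean degree. Fluctuations at fixed higher temperatures are described in~\cite{ALR,GT}. Replica calculations for the SK model predict a critical window of width $N^{-1/3}$ governed by a cubic action~\cite{PRS,YMA}.

For Gaussian couplings much of this picture is now proved. Du and Huang~\cite{DH} showed that the critical log-partition function has variance $\frac16\log N+O(1)$ and is asymptotically normal. Another proof of the variance estimate is in~\cite{YChen}. Du and Huang~\cite{DHo} then expressed the limiting law of the rescaled overlap through the Airy$_1$ point process. Cheng, Liu, Shao and Xu~\cite{CLSX} proved that a Tracy--Widom term appears when $\beta-1$ has order $N^{-1/3}\sqrt{\log N}$. These limit laws come from a comparison with the spherical model, which relies on the rotation invariance of the Gaussian orthogonal ensemble (GOE).

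We address two questions. The first was raised by Tierz~\cite{Tierz}. The variance is an integral of the susceptibility $\widehat\chi_N(\rho)$ of two systems whose disorders have correlation $\rho$. He asked whether $N^{-1/3}\widehat\chi_N(1-sN^{-1/3})$ converges, in a sense strong enough to produce a constant term in the variance. The second question is whether the critical limit laws survive at bounded degree. There is then no rotation invariance, and the extreme eigenvalues of the coupling matrix come from vertices of atypically large degree.

Both answers are positive, and both follow from Theorem~\ref{thm:main}.

\subsection{Main results}

We treat $L$ systems with correlated disorder at once. Fix $L\ge1$ and $r\in(0,1)$. A \emph{model} is a pair $(\kappa,\mu)$, where $\kappa$ is a positive semidefinite $L\times L$ matrix and $\mu$ is a finite measure on $[-r,r]^L$. Both may depend on $N$. Independently for each ordered pair $(i,j)\in[N]^2$, take a vector $g_{ij}\sim N(0,\kappa)$ and a Poisson process $\Pi_{ij}$ of intensity $\mu/(2N)$. With $\bar t=\int t\,\dd\mu$, define, for $\sigma\in\{\pm1\}^N$ and $\ell\le L$,
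\begin{equation}\label{eq:weight}
 W_\ell(\sigma)=\prod_{i,j}\Bigl[
 \exp\Bigl(\frac{g_{ij}^\ell\sigma_i\sigma_j}{\sqrt{2N}}-\frac{\kappa_{\ell\ell}}{4N}
 -\frac{\bar t_\ell\sigma_i\sigma_j}{2N}\Bigr)
 \prod_{t\in\Pi_{ij}}(1+t_\ell\sigma_i\sigma_j)\Bigr].
\end{equation}
Put $Z_\ell=2^{-N}\sum_\sigma W_\ell(\sigma)$ and $F_\ell=\log Z_\ell$. Thus $\E Z_\ell=1$, and $F_\ell$ is not divided by $N$. The relevant parameters are
\[
 \Theta=\kappa+\int tt^{\mathsf T}\dd\mu,\qquad
 \theta_k=\int\prod_\ell t_\ell^{k_\ell}\,\dd\mu\quad(k\in\mathbb N^L,\ |k|\ge3).
\]
When $L=1$ we drop the index and write $\theta$ for $\Theta$. The transition is at $\theta=1$. The disorder law reweighted by $Z$ is called the \emph{planted} law. There are three main examples.
\begin{enumerate}[leftmargin=2.3em]
\item \emph{SK.} Take $\mu=0$ and $\kappa=\beta^2$. Then $F$ is the log-partition function in the GOE convention, minus $N\log2+N\beta^2/4$.
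\item \emph{Viana--Bray.} Take $\kappa=0$, and let $\mu$ be $d$ times the law of $\tanh\beta J$, with $J$ bounded and symmetric. There is a Poisson$(dN/2)$ number of interactions $J_e\sigma_i\sigma_j$ with uniform endpoints. Then $F$ is the log-partition function minus $N\log2+\sum_e\log\cosh\beta J_e$.
\item \emph{Block model.} Take $\kappa=0$ and $\mu=d\,\delta_t$. Under the planted law the vertices carry uniform hidden labels $\sigma_i$, and $i\ne j$ are joined by a Poisson number of edges with mean $d(1+t\sigma_i\sigma_j)/N$. Here $Z$ is the likelihood ratio, the Gibbs measure is the posterior, and $\theta=dt^2=1$ is the Kesten--Stigum threshold~\cite{MNS}.
\end{enumerate}

Each replica is assigned to one system and sampled independently from its Gibbs measure. The Gibbs average is $\langle\cdot\rangle$. For distinct replicas we put $R_{a,a'}=N^{-1}\sum_i\sigma_i^a\sigma_i^{a'}$, and $X=(N^{1/3}R_{a,a'})$ is the rescaled overlap array. A \emph{test function} is a smooth function $\varphi$ of finitely many entries of $X$ which, like all its derivatives, grows at most polynomially.

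Fix $K\ge2$. Let $B$ be a symmetric $L\times L$ matrix with $v^{\mathsf T}Bv\ge0$ whenever $\sum_\ell v_\ell=0$. A model is \emph{in the window with parameter $B$} if
\begin{equation}\label{eq:window}
 |B_{\ell\ell'}|\le K,\qquad
 |\Theta_{\ell\ell'}-1-B_{\ell\ell'}N^{-1/3}|\le KN^{-2/3}
 \qquad\text{for all }\ell,\ell'.
\end{equation}
Every model with $|\Theta_{\ell\ell'}-1|\le KN^{-1/3}$ qualifies, with $B_{\ell\ell'}=N^{1/3}(\Theta_{\ell\ell'}-1)$. For $z\in\mathbb C^L$ write $n=\sum_\ell z_\ell$. We call $z$ \emph{admissible} if $\max_\ell|z_\ell|\le K$, $|\Im n|\le1$, and either $\Re z=0$, or $L=1$ and $\Re z=1$. Finally, set
\begin{equation}\label{eq:A}
 \mathcal A_\mu(z)=\prod_{|k|\ge3}(1-\theta_k)^{-\frac12\binom zk},
 \qquad \binom zk=\prod_\ell\binom{z_\ell}{k_\ell}.
\end{equation}
All estimates are for large $N$. Constants and the threshold on $N$ may depend on $r,L,K$ and the test function, but not otherwise on the model.

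\begin{theorem}[Universal scaling limit]\label{thm:main}
There are $c=c(r,L,K)>0$ and a function $\mathcal M_B(z,\varphi)$, continuous in $(B,z)$ and independent of the model, with the following property. For every model in the window with parameter $B$, every admissible $z$, and every test function $\varphi$,
\begin{equation}\label{eq:main}
 \E\Bigl[\prod_\ell Z_\ell^{z_\ell}\,\langle\varphi(X)\rangle\Bigr]
 =\mathcal A_\mu(z)\,N^{n(n-1)/12}\,\mathcal M_B(z,\varphi)+O(N^{-c}).
\end{equation}
If $\mu=0$, the error is $O_\varepsilon(N^{-1/3+\varepsilon})$ for every $\varepsilon>0$.
\end{theorem}

\begin{corollary}[Overlaps]\label{cor:overlap}
Suppose $N^{1/3}(\Theta_{\ell\ell'}-1)\to B_{\ell\ell'}$ for all $\ell,\ell'$. Under $\E\langle\cdot\rangle$, the array $X$ converges in law and with all moments. The limit depends only on $B$, and none of its entries vanishes identically. For $L=1$ the same statements hold under the planted law.

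If $L=1$ and $\theta=1$, then, under the original disorder law, the Gibbs distribution of $N^{1/3}R_{1,2}$ converges in distribution to the random measure that Du and Huang~\cite{DHo} construct from the Airy$_1$ point process.
\end{corollary}

\begin{corollary}[Free energy]\label{cor:free}
There are functions $m(b)$ and $v(b)$, independent of the model, such that for $L=1$, $\theta=1+bN^{-1/3}$ and $|b|\le K$,
\begin{align*}
 \E F&=-\frac1{12}\log N+m(b)+\sum_{k\ge3}\frac{(-1)^k}{2k}\log(1-\theta_k)+O(N^{-c/2}),\\
 \Var F&=\frac16\log N+v(b)-\sum_{k\ge3}\frac{(-1)^k}{k}\Bigl(\sum_{j=1}^{k-1}\frac1j\Bigr)\log(1-\theta_k)+O(N^{-c/2}).
\end{align*}
For the SK model the errors are $O_\varepsilon(N^{-1/3+\varepsilon})$. Moreover, $(F\pm\frac1{12}\log N)/(\frac16\log N)^{1/2}$ is asymptotically standard normal, with the upper sign under the original law and the lower sign under the planted law.
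\end{corollary}

The next result reaches further into the low-temperature side.

\begin{theorem}[Tracy--Widom fluctuations at bounded degree]\label{thm:TW}
Let $L=1$ and $\theta\le1+N^{-1/4}$, and let $F^{\rm SK}$ belong to the SK model with $\beta^2=\theta$. Then
\begin{equation}\label{eq:char}
 \bigl|\E e^{i\xi F}-\E e^{i\xi F^{\rm SK}}\bigr|\le C|\xi|\qquad(\xi\in\R).
\end{equation}
Consequently, if $\sqrt\theta=1+bN^{-1/3}\sqrt{\log N}$ with $b>0$ fixed, then
\begin{equation}\label{eq:TW}
 \sqrt{\frac6{\log N}}\Bigl(F+\frac{b^3}6(\log N)^{3/2}+\frac1{12}\log N\Bigr)
 \Longrightarrow\mathcal N+\sqrt{\frac32}\,b\,\mathrm{TW}_1,
\end{equation}
where $\mathcal N$ is standard normal and $\mathrm{TW}_1$ is an independent GOE Tracy--Widom variable.
\end{theorem}

To state the result on chaos, take two copies of a model $(\kappa,\mu)$ with $L=1$. Give their Gaussian parts correlation $\rho$. Give the marks $(t,t)$ intensity $\rho\mu$, and the marks $(t,0)$ and $(0,t)$ intensity $(1-\rho)\mu$ each. In the Viana--Bray model this replaces a fraction $1-\rho$ of the interactions by new ones. Let $\widehat\chi_N(\rho)=N\E\langle R_{1,2}^2\rangle$, with one replica from each copy, and put
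\[
 \psi_N(s)=N^{-1/3}\widehat\chi_N(1-sN^{-1/3}),\qquad0\le s\le N^{1/3}.
\]

\begin{theorem}[Critical chaos profile]\label{thm:chaos}
There is a continuous function $\psi:\R\times[0,\infty)\to(0,\infty)$, independent of the model, such that $\psi_N(s)\to\psi(b,s)$ when $\theta=1+bN^{-1/3}$, locally uniformly in $(b,s)$. It satisfies $0\le s^{-1}-\psi(0,s)\le Cs^{-3/2}$ for $s>0$. For the SK model at $\beta=1$,
\begin{equation}\label{eq:L1}
 \mathbf 1_{[0,N^{1/3}]}(s)\Bigl(\psi_N(s)-\frac1{1+s}\Bigr)\longrightarrow
 h(s):=\psi(0,s)-\frac1{1+s}\quad\text{in }L^1([0,\infty)),
\end{equation}
and $v(0)=\frac12\int_0^\infty h(s)\,\dd s$.
\end{theorem}

Statement~\eqref{eq:L1} is the convergence proposed in~\cite[Section~4]{Tierz}. The off-diagonal variance constant of that paper is $c_{\rm Ising}=v(0)-\frac12$.

\subsection{Conceptual summary}

For a finite set $S$ of replicas, put $\sigma_i^S=\prod_{a\in S}\sigma_i^a$ and $R_S=N^{-1}\sum_i\sigma_i^S$. Averaging the replicated weights gives $\exp(\frac N2\sum_{|S|\ge2}\theta_SR_S^2)$, where $\theta_S$ is an entry of $\Theta$ for a pair and one of the $\theta_k$ otherwise. Only the pairs are critical. For $|S|\ge3$, the factor $NR_S^2$ can be replaced by $(1-\theta_S)^{-1}$ in the averages that we need. These terms produce $\mathcal A_\mu$ and nothing else.

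In the Gaussian model we pass from $N$ to $N+1$ spins while keeping $B$ fixed. The terms of order $N^{-2/3}$ cancel. At order $N^{-1}$, a dilation identity leaves only the factor $1+n(n-1)/(12N)$. The error is $N^{-4/3+o(1)}$, which is summable. This proves that the limit exists and accounts for both logarithmic coefficients.

\subsection{Proof structure}

\begin{enumerate}[leftmargin=2.3em]
\item Section~\ref{sec:replica} gives the differentiation identity and states two estimates on overlaps.
\item Section~\ref{sec:gauss} proves Theorem~\ref{thm:main} for Gaussian disorder.
\item Section~\ref{sec:dilute} treats general disorder and derives the other results.
\item Appendix~\ref{app:tails} proves the first estimate, a cubic exponential tail for the overlap. Appendix~\ref{app:decouple} deduces the second. Neither uses Sections~\ref{sec:gauss} and~\ref{sec:dilute}.
\end{enumerate}

\subsection*{Relation to earlier work}

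Universality in the law of the couplings on the complete graph is studied in~\cite{CLSX} for the free energy and in~\cite{Pei} for the critical overlap. The latter allows edges to be thinned at a fixed positive density. We know of no earlier limit law for the critical overlap at bounded degree, or for the critical chaos profile. The existence of $c_{\rm Ising}$ is announced in~\cite{Tierz} for a companion paper based on spectral analysis.

Several tools are taken from earlier work. The Poisson interpolation comes from~\cite{FL}. Multi-overlap variances of the form $(1-\theta_k)^{-1}$ appear at high temperature in~\cite{GT}. The cavity expansions follow Talagrand~\cite{Tal}; see~\cite{DK} for their use near criticality. The comparison of a planted model with percolation is due to~\cite{AB,PW}, and was applied to the critical SK model in~\cite{YChen} and~\cite[Appendix~C]{Tierz}. Lemma~\ref{lem:negative} adapts the parity and Schur complement argument of~\cite{Tierz}. Asymptotics of the shape~\eqref{eq:main} are known as mod-Gaussian~\cite{JKN}.

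The limit theorems of~\cite{DHo,CLSX} are used only to identify the laws in Corollary~\ref{cor:overlap} and in~\eqref{eq:TW}. The tail of the profile in Theorem~\ref{thm:chaos} uses two inequalities from~\cite{Tierz,DH}.

\section{Replica sums and the differentiation identity}\label{sec:replica}

Let $k(S)\in\mathbb N^L$ count the replicas of $S$ in each system. Put $\theta_S=\theta_{k(S)}$ for $|S|\ge3$. If $p$ is a pair of replicas from systems $\ell,\ell'$, put $\theta_p=\Theta_{\ell\ell'}$, and use the same convention for other $L\times L$ matrices. From now on $\Theta_{\ell\ell}\le1+N^{-1/4}$ for all $\ell$. By Cauchy--Schwarz,
\begin{equation}\label{eq:theta}
 |\theta_S|\le2r^{|S|-2}\quad(|S|\ge2),\qquad
 |\theta_S|\le\frac{1+r}2\quad(|S|\ge3).
\end{equation}
For $\max_\ell|z_\ell|\le K$ write
\[
 \nu_z(f)=\E\Bigl[\prod_\ell Z_\ell^{z_\ell}\langle f\rangle\Bigr],
 \qquad\text{so that}\qquad|\nu_z(f)|\le\nu_{\Re z}(|f|).
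\]
Both $\nu_0$ and, when $L=1$, $\nu_1$ are probability measures. We use $\Ot(a_N)$ for a quantity that is $O_\varepsilon(a_NN^\varepsilon)$ for every $\varepsilon>0$, and we set $\delta=N^{-1/3}$.

\paragraph{Replica sums.}
Suppose that $f$ depends on a finite set $I$ of replicas. Let $(V_S)$ be a family of functions, with $V_S$ depending on the replicas in $S$, which is equivariant under relabeling within each system. Define
\begin{equation}\label{eq:rsum}
 \rsum_S fV_S:=\sum_{S_0\subset I}\ \sum_{k\in\mathbb N^L}\binom{z-k(I)}{k}\,fV_{S_0\cup S_k},
\end{equation}
where $S_k$ consists of $k_\ell$ new replicas from each system $\ell$. This expression is only used inside linear functionals that are invariant under relabeling.

If the $z_\ell$ in~\eqref{eq:rsum} are large integers, it agrees up to relabeling with the ordinary sum over subsets of a pool containing $z_\ell$ replicas of system $\ell$. The same is true of iterated sums. If the sets have bounded size, the coefficients are polynomials in $z$. Hence \emph{an identity between iterated sums over sets of bounded size, valid for every large pool, holds for all $z$}. In this argument the functional is held fixed and only the coefficients vary. For example, the sum does not depend on the choice of $I$, and the sets with $k(S)=k$ have total coefficient $\binom zk$.

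For sets of unbounded size we use $|\binom wj|\le\binom{|w|+j-1}j$. It shows that the coefficients $c_S$ in~\eqref{eq:rsum} satisfy
\begin{equation}\label{eq:coef}
 \sum|c_S|\,x^{|S|}\le(1+x)^{|I|}(1-x)^{-|I|-LK}\qquad(0<x<1).
\end{equation}

\begin{lemma}[Differentiation identity]\label{lem:diff}
In~\eqref{eq:weight}, allow each pair $(i,j)$ its own data $(\kappa^{ij},\mu^{ij})$, where $\mu^{ij}$ is a multiple of a fixed measure. Let these data depend smoothly on a parameter $u$. Then
\begin{equation}\label{eq:diff}
 \frac{\dd}{\dd u}\nu_z(f)=\frac1{2N}\sum_{i,j}\ \rsum_{|S|\ge2}\dot\theta_S^{ij}\,\nu_z(f\sigma_i^S\sigma_j^S).
\end{equation}
\end{lemma}

\begin{proof}
Multiplying each $W_\ell$ by $1+t_\ell\sigma_i\sigma_j$ replaces $\langle f\rangle$, in the expression $\prod_\ell Z_\ell^{z_\ell}\langle f\rangle$, by
\[
 \Bigl\langle f\prod_{a\in I}(1+t_{\ell(a)}\sigma_i^a\sigma_j^a)\Bigr\rangle
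 \prod_\ell\bigl(1+t_\ell\langle\sigma_i\sigma_j\rangle_\ell\bigr)^{z_\ell-k_\ell(I)}
 =\rsum_S t^{k(S)}\langle f\sigma_i^S\sigma_j^S\rangle .
\]
Here $\ell(a)$ is the system of replica $a$, and the series converges by~\eqref{eq:coef}. The derivative of a Poisson expectation in the intensity is the integrated effect of adding one point. This gives the terms with $S\ne\varnothing$. The terms with $|S|=1$ cancel against the derivative of the factor containing $\bar t$. Gaussian integration by parts gives the contribution of $\dot\kappa^{ij}$ to the terms with $|S|=2$. Its diagonal terms cancel against the derivative of $\kappa_{\ell\ell}^{ij}/(4N)$. At fixed $N$ all integrands grow at most exponentially in the Gaussian variables and the number of points, which justifies the differentiations.
\end{proof}

If the data do not depend on $(i,j)$, the identity reads
\begin{equation}\label{eq:global}
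 \frac{\dd}{\dd u}\nu_z(f)=\frac N2\rsum_{|S|\ge2}\dot\theta_S\,\nu_z(fR_S^2).
\end{equation}
We mostly apply it along the path
\begin{equation}\label{eq:path}
 \Bigl(\kappa+(1-u)\int tt^{\mathsf T}\dd\mu,\ u\mu\Bigr),\qquad0\le u\le1,
\end{equation}
which starts from a Gaussian model and keeps $\Theta$ fixed.

Every multi-overlap is dominated by ordinary overlaps within one system:
\begin{equation}\label{eq:dom}
 \langle R_S^{2q}\rangle\le\sum_\ell\langle R_{1,2}^{2q}\rangle_\ell\qquad(|S|\ge2,\ q\in\mathbb N).
\end{equation}
Indeed, the left side is the average of $\prod_{a\in S}\langle\sigma_{i_1}\cdots\sigma_{i_{2q}}\rangle_{\ell(a)}$ over the indices, and each factor has modulus at most one.

The following estimates are proved in the appendices.

\begin{proposition}[Overlap tails]\label{prop:tails}
Let $L=1$, $(\log N/N)^{1/3}\le\omega\le N^{-1/4}$ and $\theta\le1+\omega$. There are $c_0,C>0$, depending only on $r$, such that
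\[
 \nu_0\bigl(e^{c_0N|R_{1,2}|^3}\bigr)+\nu_1\bigl(e^{c_0N|R_{1,2}|^3}\bigr)+\E Z^{-c_0}\le e^{CN\omega^3}.
\]
In particular, $\|R_{1,2}\|_q\le C_q\omega$ under $\nu_0$ and $\nu_1$, and $\|F\|_q\le C_qN\omega^3$ under $\nu_0$.
\end{proposition}

Each system of an $L$-system model is itself a model. Thus, in the window and for admissible $z$, the proposition and~\eqref{eq:dom} give $\|R_S\|_q=\Ot(\delta)$ under $\nu_{\Re z}$, uniformly in $|S|\ge2$.

\begin{proposition}[Decoupling of multi-overlaps]\label{prop:multi}
Let $|S|\ge3$. The following bounds hold with constants independent of $S$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.5em]
\item $\nu_0(R_S^2)\le C/N$. If $L=1$, then also $\nu_1(R_S^2)\le C/N$.
\item There is $c=c(r,L,K)\in(0,\frac16)$ such that, in the window, for admissible $z$ and $f=\varphi(X)$,
\[
 \Bigl|N\nu_z(fR_S^2)-\frac{\nu_z(f)}{1-\theta_S}\Bigr|\le Cr^{-|S|/2}N^{-c}.
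\]
\end{enumerate}
\end{proposition}

\section{The Gaussian model in the critical window}\label{sec:gauss}

Fix $B$ and an admissible $z$. For large real $u$ put
\[
 \alpha_{\ell\ell'}(u)=\frac1{u-B_{\ell\ell'}u^{2/3}}
 =\frac1u\int_0^\infty e^{-x}e^{xB_{\ell\ell'}u^{-1/3}}\,\dd x .
\]
This matrix is positive semidefinite, by the hypothesis on $B$ and Schoenberg's theorem.

For $N'\in\{N-1,N,N+1\}$ and $u\in[N,N+1]$, consider the model with $N'$ spins, $\mu=0$ and $\kappa=N'\alpha(u)$. The covariance of the Hamiltonians of a pair $p$ of replicas is $\frac12\alpha_pQ_p^2$, where $Q_p=\sum_i\sigma_i^p$. Introduce independent standard normal variables $\eta_p$ and set
\[
 Y_p=\alpha_pQ_p+\sqrt{\alpha_p}\,\eta_p,\qquad
 \cY_{N',u}(P)=\nu_z\bigl(\E_\eta P(Y)\bigr),\qquad\cY=\cY_{N,N}.
\]
The reason for this smoothing is the integration by parts formula
\begin{equation}\label{eq:ibp}
 \E_\eta[Y_pP]=\alpha_p\,\E_\eta[Q_pP+\partial_pP].
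\end{equation}
By Proposition~\ref{prop:tails}, every $L^q$ norm of $Y_p$ is $\Ot(\delta)$. We use the replica sums
\[
 \mathsf S=\rsum_pY_p^2,\qquad
 \mathsf S_B=\rsum_pB_pY_p^2,\qquad
 \mathsf T=\rsum_{|S|=3}\ \prod_{p\subset S}Y_p .
\]
The pairs have total coefficient $\binom n2$.

\begin{lemma}[One spin, the coupling, and dilation]\label{lem:three}
Let $P=\varphi(Y/\delta)$ for a test function $\varphi$. Up to errors $\Ot(\delta^4)$,
\begin{align}
 \cY_{N+1,N}(P)-\cY(P)&=\cY\bigl(P[\tfrac12\mathsf S+\mathsf T]\bigr),\label{eq:spin}\\
 \cY_{N+1,N+1}(P)-\cY_{N+1,N}(P)
 &=\cY\Bigl(P\Bigl[-\frac12\mathsf S+\frac\delta3\mathsf S_B+\frac1{2N}\binom n2\Bigr]\Bigr),\label{eq:coupling}\\
 0&=\cY\Bigl(P\Bigl[\delta\mathsf S_B+3\mathsf T+\frac1N\binom n2\Bigr]+\frac1NY\cdot\nabla P\Bigr).\label{eq:dilation}
\end{align}
\end{lemma}

\begin{proof}
\emph{Adding a spin.} Call the last spin $\epsilon$ and give it weight $s\in[0,1]$. That is, replace $Q_p$ by $Q_p^-+s\epsilon^p$, where $Q_p^-$ is the sum over the other spins, both in the covariance and in $Y_p$. This corresponds to $\kappa^{ij}=N'\alpha w_iw_j$, with $w_{N'}=s$ and all other weights equal to one. Write $\cY^s$ for the resulting functional. At $s=0$ the replicas of $\epsilon$ are independent and uniform, and the other spins form the model of size $N'-1$ with the same $\alpha$.

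By Lemma~\ref{lem:diff}, differentiating the law in $s$ inserts $\sum^*_p\alpha_pQ_p\epsilon^p$. Each summand is bounded. Gronwall's inequality therefore shows that the moment bounds on $Y$ hold for every $s$. Differentiating the argument of $P$ gives $\sum_p\alpha_p\epsilon^p\partial_pP$. By~\eqref{eq:ibp}, for any function $H$ of finitely many replicas of $\epsilon$,
\[
 \frac{\dd}{\dd s}\cY^s(HP)=\cY^s(HPV),\qquad V=\rsum_p\epsilon^pY_p .
\]
The right side is a finite combination of terms of the same form, so the formula can be iterated. Taylor's theorem gives
\begin{equation}\label{eq:taylor}
 \cY^1(HP)=\sum_{j=0}^J\frac1{j!}\cY^0(HPV^j)+\Ot(\delta^{J+1}).
\end{equation}
Averaging over uniform $\epsilon$, we have $\E V=0$, $\E V^2=\mathsf S$ and $\E V^3=6\mathsf T$. These identities hold for ordinary sums, and hence for replica sums. The choice $H=1$, $J=3$ proves~\eqref{eq:spin}. It also shows that changing $N'$ by one changes the value of a test function by $\Ot(\delta^2)$. In the presence of two further factors $Y_p$, the change is $\Ot(\delta^4)$.

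\emph{Changing the coupling.} Lemma~\ref{lem:diff} and two applications of~\eqref{eq:ibp} give
\[
 \frac{\dd}{\dd u}\cY_{N',u}(P)
 =\rsum_p\frac{\dot\alpha_p}2\,\cY_{N',u}\bigl(Q_p^2P+2Q_p\partial_pP+\partial_p^2P\bigr)
 =\rsum_p\frac{\dot\alpha_p}{2\alpha_p^2}\,\cY_{N',u}\bigl((Y_p^2-\alpha_p)P\bigr).
\]
For $u\in[N,N+1]$ we have $\dot\alpha_p/\alpha_p^2=-1+\frac23B_p\delta+O(\delta^4)$ and $\alpha_p=N^{-1}+O(\delta^4)$. In particular the derivative is $\Ot(\delta^2)$ for every test function. We may therefore replace $\cY_{N+1,u}$ by $\cY$ on the right side at a cost $\Ot(\delta^4)$. Integration proves~\eqref{eq:coupling}.

\emph{Dilation.} By symmetry between sites, followed by~\eqref{eq:taylor} with $N'=N$ and $J=2$,
\[
 \rsum_p\cY(Q_pY_pP)=N\cY(VP)=N\cY\bigl(P[\mathsf S+3\mathsf T]\bigr)+\Ot(N\delta^4).
\]
On the other hand, apply~\eqref{eq:ibp} to $Y_pP$ and use $\alpha_p^{-1}=N-N\delta B_p$. The same sum is then exactly
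\[
 \cY\Bigl(P\Bigl[N\mathsf S-N\delta\mathsf S_B-\binom n2\Bigr]-Y\cdot\nabla P\Bigr).
\]
Subtracting and dividing by $N$ proves~\eqref{eq:dilation}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $\mu=0$]
Call $\kappa=N\alpha(N)$ the \emph{reference model}. Put $y_N=\cY_{N,N}(\varphi(N^{1/3}Y))$ and $\gamma=n(n-1)/12$. With $P=\varphi(N^{1/3}Y)$ we have, in every $L^q$,
\[
 \varphi\bigl((N+1)^{1/3}Y\bigr)=P+\frac1{3N}Y\cdot\nabla P+\Ot(N^{-2}).
\]
Together with~\eqref{eq:spin} and~\eqref{eq:coupling}, this gives
\[
 y_{N+1}-y_N=\cY\Bigl(P\Bigl[\mathsf T+\frac\delta3\mathsf S_B+\frac1{2N}\binom n2\Bigr]
 +\frac1{3N}Y\cdot\nabla P\Bigr)+\Ot(\delta^4).
\]
Subtract one third of~\eqref{eq:dilation}. The result is
\[
 y_{N+1}=\Bigl(1+\frac\gamma N\Bigr)y_N+\Ot(N^{-4/3}).
\]
For admissible $z$ we have $\Re\gamma=-(\Im n)^2/12\in[-\frac1{12},0]$. Since $y_N=\Ot(1)$,
\begin{equation}\label{eq:cauchy}
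 (N+1)^{-\gamma}y_{N+1}-N^{-\gamma}y_N=\Ot(N^{-4/3-\Re\gamma}),
\end{equation}
which is summable. Define $\mathcal M_B(z,\varphi)=\lim_NN^{-\gamma}y_N$. The convergence is uniform in $(B,z)$, so the limit is continuous. Summing~\eqref{eq:cauchy} gives $y_N=N^\gamma\mathcal M_B(z,\varphi)+\Ot(\delta)$.

It remains to remove the smoothing and leave the reference model. We have
\[
 N^{1/3}Y_p=(1+O(\delta))X_p+O(N^{-1/6})\eta_p
\]
with deterministic coefficients. As $\eta_p$ is centered, $y_N=\nu_z(\varphi(X))+\Ot(\delta)$. Any $\kappa$ in the window differs from $N\alpha(N)$ by $O(\delta^2)$. Along the segment joining them, the derivative~\eqref{eq:global} is $N\cdot O(\delta^2)\cdot\Ot(\delta^2)=\Ot(\delta)$.
\end{proof}

\begin{lemma}[Sum rule]\label{lem:sumrule}
Let $z=0$, or $L=1$ and $z=1$. For the pair $p=\{1,2\}$,
\[
 1+B_p\,\mathcal M_B(z,X_{1,2}^2)+\rsum_{a\notin p}\mathcal M_B(z,X_{1,2}X_{1,a}X_{2,a})=0 .
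\]
\end{lemma}

\begin{proof}
Here $\gamma=0$ and $\cY(1)=1$. By~\eqref{eq:ibp}, symmetry between sites, and~\eqref{eq:taylor},
\[
 \alpha_p^{-1}\cY(Y_p^2)-1=N\cY(\epsilon^pY_p)
 =N\cY(Y_p^2)+N\rsum_{a\notin p}\cY(Y_{1,2}Y_{1,a}Y_{2,a})+\Ot(\delta).
\]
Insert $\alpha_p^{-1}=N-N^{2/3}B_p$ and let $N\to\infty$.
\end{proof}

\section{Diluted models and consequences}\label{sec:dilute}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $f=\varphi(X)$, and let $y(u)=\nu_z(f)$ along~\eqref{eq:path}. The whole path is in the window. At time $u$ its parameters of order at least three are $u\theta_S$. By~\eqref{eq:global} and Proposition~\ref{prop:multi}(ii),
\[
 y'(u)=\frac N2\rsum_{|S|\ge3}\theta_S\,\nu_z(fR_S^2)
 =\frac{y(u)}2\sum_{|k|\ge3}\binom zk\frac{\theta_k}{1-u\theta_k}+O(N^{-c}).
\]
The errors were summed using~\eqref{eq:theta} and~\eqref{eq:coef} with $x=r^{1/2}$. The coefficient of $y(u)$ is bounded, and its integral over $[0,1]$ is $\log\mathcal A_\mu(z)$. Thus $y(1)=\mathcal A_\mu(z)y(0)+O(N^{-c})$. The Gaussian case applies to $y(0)$.
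\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:overlap}]
For $z=0$, and for $L=1$, $z=1$, both prefactors in~\eqref{eq:main} equal one. By continuity in $B$, the expectation of every test function converges. Polynomials give convergence of moments and tightness. Compactly supported functions then give convergence in law. By Lemma~\ref{lem:sumrule}, no entry of the limit is almost surely zero.

For the SK model at $\beta=1$, \cite[Theorem~1.1]{DHo} shows that the Gibbs law of $X_{1,2}$ converges in distribution to the stated random measure. For bounded test functions $\varphi_j$ of one variable,
\[
 \E\prod_j\langle\varphi_j(X_{1,2})\rangle=\E\Bigl\langle\prod_j\varphi_j(X_{2j-1,2j})\Bigr\rangle
\]
has the same limit for every model with $\theta=1$. These quantities determine the law of a random probability measure. Tightness follows from the bound on $\E\langle X_{1,2}^2\rangle$.
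\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
The normal limits follow from~\eqref{eq:main} with $\varphi=1$ and $z=i\xi$ or $z=1+i\xi$, where $\xi$ has order $(\log N)^{-1/2}$. Indeed, $\mathcal A_\mu\mathcal M_b$ equals one at $z=0$ and $z=1$, and is continuous there uniformly in the model.

For the moments, put $\gamma(z)=z(z-1)/12$ and
\[
 G_N(\xi)=N^{-\gamma(i\xi)}\mathcal A_\mu(i\xi)^{-1}\,\E e^{i\xi F}.
\]
Let $G_N^{\rm ref}$ be this function for the reference model. Fix a small $\varepsilon>0$ and work on $|\xi|\le\sqrt\varepsilon$. By Proposition~\ref{prop:tails}, each moment of $F$ is bounded by a power of $\log N$. Every derivative of $G_N$ and $G_N^{\rm ref}$ is therefore $O(N^\varepsilon)$. By~\eqref{eq:cauchy} and~\eqref{eq:main},
\[
 G_{N+1}^{\rm ref}-G_N^{\rm ref}=O(N^{-4/3+\varepsilon}),\qquad
 G_N-G_N^{\rm ref}=O(N^{-c+\varepsilon}),
\]
where $c$ may be replaced by $1/3$ if $\mu=0$. Apply the interpolation inequality
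$\|G^{(j)}\|_\infty\le C\|G\|_\infty^{1-j/J}\|G\|_{C^J}^{j/J}$
with $J$ large. Both estimates then hold for the first two derivatives, with $2\varepsilon$ in place of $\varepsilon$.

Since $G_N(0)=1$, the first two derivatives of $\log G_N$ at zero converge at the stated rates. Their limits depend only on $b$, and we call them $im(b)$ and $-v(b)$. The explicit sums come from~\eqref{eq:A} and
\[
 \binom zk=\frac{(-1)^{k-1}}k\Bigl(z-z^2\sum_{j=1}^{k-1}\frac1j\Bigr)+O(z^3).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:TW}]
We may assume $|\xi|\le1$, so that $|\binom{i\xi}k|\le|\xi|$ for $k\ge1$. Along~\eqref{eq:path}, identity~\eqref{eq:global} and Proposition~\ref{prop:multi}(i) give
\[
 \Bigl|\frac{\dd}{\dd u}\E e^{i\xi F}\Bigr|
 \le\frac N2\sum_{k\ge3}|\xi|\,|\theta_k|\,\nu_0(R_{\{1,\dots,k\}}^2)\le C|\xi|.
\]
This proves~\eqref{eq:char}. Hence any limit law of $F^{\rm SK}$ on a diverging scale is shared by $F$.

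Let $\beta=1+bN^{-1/3}\sqrt{\log N}$ and $f(\beta)=\beta-\frac12\log\beta-\frac34$. In our normalization, \cite[Theorem~2.1(i)]{CLSX} states that
\[
 \sqrt{\frac6{\log N}}\Bigl(F^{\rm SK}+\frac{N\beta^2}4-Nf(\beta)+\frac{\log N}{12}\Bigr)
 \Longrightarrow\mathcal N+\sqrt{\frac32}\,b\,\mathrm{TW}_1 .
\]
Since $\beta^2/4-f(\beta)=\frac16(\beta-1)^3+O((\beta-1)^4)$, this gives~\eqref{eq:TW}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chaos}]
The coupled model is in the window, with $B_{11}=B_{22}=b$ and $B_{12}=b-s$. Define $\psi(b,s)=\mathcal M_B(0,X_{1,2}^2)$, with one replica from each system. Theorem~\ref{thm:main} gives convergence and continuity, and Corollary~\ref{cor:overlap} gives positivity.

For the SK model at $\beta=1$, let $m_4=\E\langle R_{1,2}^4\rangle$ in one system. For $0\le\rho<1$,
\[
 1-\frac{2\widehat\chi_N(1)}N-C\sqrt{N\widehat\chi_N(\rho)m_4}-CNm_4
 \le(1-\rho)\widehat\chi_N(\rho)\le1 .
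\]
The upper bound is proved in~\cite[Section~3]{Tierz}. The lower bound is~\cite[Proposition~5.7]{DH}, in the form recorded in~\cite[Appendix~A]{Tierz}. Corollary~\ref{cor:overlap} gives $m_4=O(\delta^4)$. Consequently
\[
 0\le s^{-1}-\psi_N(s)\le Cs^{-3/2}+C\delta s^{-1}\qquad(0<s\le N^{1/3}).
\]
This proves the bound on $\psi(0,s)$. It also shows that the left side of~\eqref{eq:L1} has $L^1$ norm at most $CA^{-1/2}+C\delta\log N$ on $[A,\infty)$, for every $A\ge1$. Uniform convergence on $[0,A]$ now proves~\eqref{eq:L1}. Finally, the Gaussian variance identity~\cite[Section~2]{Tierz} reads
\[
 2\Var F=\int_0^{N^{1/3}}\psi_N(s)\,\dd s=\frac13\log N+\int_0^\infty h(s)\,\dd s+o(1),
\]
which identifies $v(0)$.
\end{proof}

\section{Conclusions and outlook}

Within the class~\eqref{eq:weight}, the limiting overlaps in the critical window depend on the disorder only through $\Theta$. The remaining parameters enter the free energy through the factor~\eqref{eq:A}. In particular, the Airy and Tracy--Widom laws found for the SK model persist on Poisson random graphs of bounded mean degree.

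The function $\mathcal M_B$ is constructed as a limit. We do not obtain a spectral formula for $\psi(b,s)$ when $s>0$, or a numerical value for $v(0)$. The exponent $c$ for diluted models is not optimized. The proof uses independent Poisson interactions and the bound $r<1$. It does not cover random regular graphs, unbounded diluted couplings, or an external field.

\appendix

\section{Incident-edge identity and overlap tails}\label{app:tails}

\subsection{Multi-overlaps under exponential tilts}

Multiply the data of the pairs $(i,N)$ and $(N,i)$, $i<N$, by $s\in[0,1]$, and write $\nu_z^s$ for the resulting functional. Put $R_S^-=N^{-1}\sum_{i<N}\sigma_i^S$. Lemma~\ref{lem:diff} gives
\begin{equation}\label{eq:cavity}
 \frac{\dd}{\dd s}\nu_z^s(f)=\rsum_{|S|\ge2}\theta_S\,\nu_z^s(f\sigma_N^SR_S^-).
\end{equation}
At $s=0$ the replicas of $\sigma_N$ are independent and uniform. If $x$ is real and $f\ge0$ depends on the replicas in $I$, then~\eqref{eq:coef} and Gronwall's inequality give
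\begin{equation}\label{eq:gronwall}
 \nu_x^s(f)\le C_{|I|}\,\nu_x(f).
\end{equation}

\begin{lemma}[Incident-edge identity]\label{lem:incident}
Let $H$ depend on the first $N-1$ spins of the replicas in $I$, and let $S\subset I$ with $|S|\ge3$. Then
\[
 \nu_z(HR_S^-\sigma_N^S)=\theta_S\,\nu_z\bigl(H(R_S^-)^2\bigr)+\rsum_{|S'|\ge2}\theta_{S'}E_{S'},
\]
where, with $x=\Re z$ and a constant $C_0=C_0(r,L,K)>1$,
\begin{align}
 |E_{S'}|&\le C_0^{|I|+|S'|}\sup_{s,\ |S''|\ge2}\nu_x^s\bigl(|HR_S^-R_{S'}^-R_{S''}^-|\bigr),\label{eq:E1}\\
 |E_{S'}|&\le2\sup_s\nu_x^s\bigl(|HR_S^-R_{S'}^-|\bigr).\label{eq:E2}
\end{align}
\end{lemma}

\begin{proof}
Put $e_{S'}(s)=\nu_z^s(HR_S^-R_{S'}^-\sigma_N^{S\triangle S'})$. Since $\nu_z^0(HR_S^-\sigma_N^S)=0$, integrating~\eqref{eq:cavity} gives the identity with
\[
 E_{S'}=\int_0^1e_{S'}(s)\,\dd s-\mathbf 1_{\{S'=S\}}\,e_S(1).
\]
This implies~\eqref{eq:E2}. If $S'\ne S$, then $e_{S'}(0)=0$. Thus $|E_{S'}|\le\sup|e_{S'}'|$ in all cases. A second use of~\eqref{eq:cavity}, together with~\eqref{eq:coef}, gives~\eqref{eq:E1}.
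\end{proof}

\begin{lemma}\label{lem:tilt}
Let $x\in[-1,1]^L$, $\lambda\in[0,1]$ and $f=e^{\lambda NR_{1,2}}$. Define the probability measure $\widetilde\nu(\cdot)=\nu_x(f\,\cdot)/\nu_x(f)$, and put
\[
 M=\sup_{|S|\ge3}\widetilde\nu(R_S^2),\qquad U=\sup_{|S|\ge2}\widetilde\nu(R_S^4).
\]
Then $M\le C(N^{-1}+\lambda^2+U)$, with $C=C(r,L)$.
\end{lemma}

\begin{proof}
Let $f^-=e^{\lambda NR_{1,2}^-}$, and divide both $f$ and $f^-$ by $\nu_x(f)$. Then $e^{-\lambda}\le f^-/f\le e^\lambda$. Put $\bar M=M+N^{-1}$ and $\bar U=U+N^{-1}$.

Suppose that $S\setminus\{1,2\}$ contains a set $S_4$ of four replicas from one system $\ell$. Then
\[
 \langle fR_S^2\rangle=\frac1{N^2}\sum_{i,j}\bigl\langle f\sigma_i^{S\setminus S_4}\sigma_j^{S\setminus S_4}\bigr\rangle\langle\sigma_i\sigma_j\rangle_\ell^4
 \le\langle fR_{S_4}^2\rangle .
\]
In the same way, $\langle fR_S^4\rangle\le\langle fR_{S_2}^4\rangle$ if $S\setminus\{1,2\}$ contains a pair $S_2$ from one system. Both suprema are therefore attained with $|S|\le3L+2$. The same reduction applies to $f^-$ and $R_S^-$ under $\nu_x^s$. We may thus use~\eqref{eq:gronwall} with a bounded number of replicas. Uniformly in $s$ and $S$,
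\begin{equation}\label{eq:uniformS}
 \nu_x^s\bigl(f^-(R_S^-)^2\bigr)\le C\bar M\quad(|S|\ge3),\qquad
 \nu_x^s\bigl(f^-(R_S^-)^4\bigr)\le C\bar U\quad(|S|\ge2).
\end{equation}

Choose $S$ attaining $M$, with $|S|\le3L+2$. Symmetry between sites gives $M=N^{-1}+\nu_x(fR_S^-\sigma_N^S)$. Replacing $f$ by $f^-$ costs at most $C\lambda\bar M^{1/2}$. Similarly,
\[
 \bigl|\nu_x(f^-(R_S^-)^2)-M\bigr|\le C\lambda\bar M^{1/2}+C/N .
\]
Apply Lemma~\ref{lem:incident} with $H=f^-$. By H\"older's inequality and~\eqref{eq:uniformS}, $|E_{S'}|\le C^{|S'|}(\bar M\bar U)^{1/2}$ for all $S'$, and $|E_{S'}|\le C\bar M$ for $|S'|\ge3$. Use the first bound for $|S'|\le J$ and the second for $|S'|>J$. By~\eqref{eq:theta} and~\eqref{eq:coef},
\[
 \frac{1-r}2\,\bar M\le\frac CN+C\lambda\bar M^{1/2}+C_J(\bar M\bar U)^{1/2}+Cr^{J/2}\bar M .
\]
For a large fixed $J$ the last term is absorbed, and the claim follows.
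\end{proof}

\subsection{The planted law}

In the rest of this appendix the hypotheses of Proposition~\ref{prop:tails} hold, and $R=R_{1,2}$. Spin-flip symmetry gives
\[
 \mathcal K(\lambda):=\log\nu_1(e^{\lambda NR})=\log\nu_1(\cosh\lambda NR)\ge0 .
\]
Note that $N\lambda^{3/2}\ge\log N$ for $\lambda\ge\omega^2$.

\begin{lemma}[Comparison with percolation]\label{lem:perc}
If $\mu=0$, then $1+\mathcal K(\lambda)\le15N\lambda^{3/2}$ for $\lambda\ge\omega^2$.
\end{lemma}

\begin{proof}
In~\eqref{eq:weight} take $\kappa=(1-u)\theta$ and $\mu=\frac12u\theta(\delta_1+\delta_{-1})$. For $A\subset[N]$ consider $Z\langle\sigma_A\rangle^2$, where $\sigma_A=\prod_{i\in A}\sigma_i$, with the value zero when $Z=0$. For a pair $(i,j)$ write $G=\langle\sigma_i\sigma_j\rangle$ and $D=\langle\sigma_A\sigma_i\sigma_j\rangle-\langle\sigma_A\rangle G$.

Adding a mark $\pm1$ with a uniform sign raises the mean of $Z\langle\sigma_A\rangle^2$ by $ZD^2/(1-G^2)$. If $|G|=1$, both $D$ and the increment vanish. The Gaussian term of~\eqref{eq:diff}, with $z=1$ and $f=\sigma_A^1\sigma_A^2$, is $ZD^2$. Both have rate $\theta/(2N)$, with opposite signs. Hence $\E Z\langle\sigma_A\rangle^2$ is nondecreasing in $u$.

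At $u=1$ the pairs carrying marks form the random graph $G(N,1-e^{-\theta/N})$, and $Z$ has conditional mean one given this graph. On $\{Z>0\}$, $\langle\sigma_A\rangle^2$ is the indicator that $A$ meets every component $\mathcal C$ in an even number of vertices. The expansion of $e^{\lambda NR}$ in the functions $\sigma_A^1\sigma_A^2$ has nonnegative coefficients. Therefore
\[
 e^{\mathcal K(\lambda)}\le\E\prod_{\mathcal C}\cosh(\lambda|\mathcal C|).
\]

Select each vertex independently with probability $1-e^{-\lambda}$. Let $T$ be the total size of the components containing a selected vertex. The inequality $\log\cosh y\le y(1-e^{-y})$ for $y\ge0$ and Jensen's inequality bound the last display by $\E e^{\lambda T}$.

Explore these components one vertex at a time. A vertex is discovered if it is selected, or at the first success among its independent trials with the explored vertices. Thus, with $x=k/N$,
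\[
 \mathbb P(T\ge k)\le\mathbb P\bigl(\mathrm{Bin}(N,1-e^{-\lambda-\theta x})\ge k\bigr).
\]
Suppose $12\sqrt\lambda\le x\le1$. Then $x\ge12\omega$, and
\[
 1-e^{-\lambda-\theta x}\le\lambda+\omega x+x-x^2/3\le x-x^2/6 .
\]
The Chernoff bound gives $\mathbb P(T\ge k)\le e^{-Nx^3/72}\le e^{-\lambda k}$. Hence $\E e^{\lambda T}\le e^{12N\lambda^{3/2}}+N$, which proves the lemma.
\end{proof}

\begin{lemma}\label{lem:planted}
For every model, $\nu_1(e^{c_1N|R|^3})\le e^{CN\omega^3}$, with $c_1,C>0$ depending only on $r$.
\end{lemma}

\begin{proof}
Along~\eqref{eq:path} put $y_u(\lambda)=(1+\mathcal K_u(\lambda))/(N\lambda^{3/2})$. We show that $y_1$ is bounded on $[\omega^2,\infty)$.

\emph{A differential inequality.} Let $\omega^2\le\lambda\le1$, and use Lemma~\ref{lem:tilt} with $x=1$. By Cauchy--Schwarz and~\eqref{eq:dom}, $\widetilde\nu(\cosh\lambda NR_S)\le e^{\mathcal K_u(2\lambda)}$ for $|S|\ge2$. Thus
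\[
 U\le C\Bigl(\frac{1+\mathcal K_u(2\lambda)}{N\lambda}\Bigr)^4\le C\lambda^2y_u(2\lambda)^4 .
\]
Identity~\eqref{eq:global} gives $\partial_u\mathcal K_u(\lambda)\le CNM$. Hence, for some $C_*=C_*(r)\ge1$,
\begin{equation}\label{eq:ode}
 \partial_uy_u(\lambda)\le C_*\bigl(1+\lambda^{1/2}y_u(2\lambda)^4\bigr).
\end{equation}

\emph{A bound for $\lambda$ of order one.} For independent uniform configurations, $\mathbb P(R=q)\le e^{-N(q^2/2+q^4/12)}$. Since $\E W(\sigma^1)W(\sigma^2)=e^{\theta NR^2/2}$,
\[
 e^{2\mathcal K_u(\lambda)}\le\E Z^2\langle e^{2\lambda NR}\rangle\le(N+1)\,e^{N\omega+3N\lambda^{4/3}} .
\]
For each fixed $\lambda_0>0$ and large $N$, it follows that
\begin{equation}\label{eq:crude}
 y_u(\lambda)\le2\lambda_0^{-1/6}\qquad(\lambda\ge\lambda_0,\ 0\le u\le1).
\end{equation}

\emph{Propagation.} Put $\tau=1/(16C_*)$. Suppose that $y_{u_0}\le A$ on $[\omega^2,\infty)$, and let $A'=2(A+1)$ and $\lambda_0=(2/A')^6$. We claim that $y_u\le A'$ on $[\omega^2,\infty)$ for $u_0\le u\le\min(u_0+\tau,1)$. For $\lambda\ge\lambda_0$ this is~\eqref{eq:crude}. If $\omega^2\le\lambda<\lambda_0$ and the claim holds at $2\lambda$, then~\eqref{eq:ode} gives
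\[
 y_u(\lambda)\le A+C_*\tau\bigl(1+\lambda_0^{1/2}A'^4\bigr)=A+\tfrac1{16}+\tfrac12A'\le A'.
\]
Induction over dyadic scales proves the claim. The step $\tau$ does not depend on $A$. Starting from Lemma~\ref{lem:perc}, we reach $u=1$ in a bounded number of steps. Thus $y_1\le A_*$ for a constant $A_*=A_*(r)$.

For $x\ge2A_*\omega$, Markov's inequality with $\lambda=(x/2A_*)^2$ gives $\nu_1(|R|\ge x)\le2e^{-Nx^3/(8A_*^2)}$. Integrating this tail completes the proof.
\end{proof}

\subsection{Negative moments and the original law}

\begin{lemma}\label{lem:negative}
If $\mu=0$ and $\theta\le1$, then $\log\E Z^{-1}\le\frac12(1+\log N)$.
\end{lemma}

\begin{proof}
Write the interaction of $j\ne k$ as $\sqrt{\theta/N}J_{jk}\sigma_j\sigma_k$, with $J_{jk}$ standard normal. Let $\widetilde\E$ be the disorder law reweighted by $Z^{-1}$. Put $G_{ij}=\langle\sigma_i\sigma_j\rangle$ and $\widetilde\chi=N^{-1}\widetilde\E\sum_{i,j}G_{ij}^2$.

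Fix $j$ and condition on all disorder other than $(J_{jk})_{k\ne j}$. Under a change of sign of this vector, $Z$ is even and $G_{ij}$ is odd for $i\ne j$. Thus $G_{ij}$ has conditional mean zero. Since $\log Z$ is convex, the conditional law satisfies the Poincar\'e inequality with constant one~\cite{BL}. Therefore
\[
 \widetilde\E G_{ij}^2\le\frac\theta N\sum_k\widetilde\E(G_{ik}-G_{ij}G_{kj})^2\qquad(i\ne j).
\]
The Schur complement $(G_{ik}-G_{ij}G_{kj})_{i,k}$ lies between $0$ and $G$ in the positive semidefinite order. Its Frobenius norm is thus at most that of $G$. Summing over $i$ and $j$ gives $\widetilde\chi\le1+\theta\widetilde\chi$. Hence $\widetilde\chi\le\min\{N,(1-\theta)^{-1}\}$. By~\eqref{eq:global}, $\partial_\theta\log\E Z^{-1}=\widetilde\chi/2$, and it remains to integrate.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tails}]
Use the path $((1-u)\min(\theta,1)+u\kappa,\ u\mu)$. Its pair parameter stays at most $1+\omega$ and has derivative in $[0,\omega]$. For $0<a\le1$ put $\Lambda(u,a)=\log\E Z^{-a}$. Jensen's inequality and convexity give $\Lambda\ge0$ and $\partial_a\Lambda\ge0$.

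Let $\widetilde\nu=\nu_{-a}/\nu_{-a}(1)$. We have $|\binom{-a}k|\le a$ for $k\ge1$. Apply~\eqref{eq:global}, then Lemma~\ref{lem:tilt} with $\lambda=0$, and~\eqref{eq:dom}. This gives
\[
 \partial_u\Lambda\le Ca\bigl(N\omega\,\widetilde\nu(R^2)+1+N\widetilde\nu(R^4)\bigr)
 \le Ca\bigl(N\omega^3+N\widetilde\nu(|R|^3)\bigr).
\]
The relative entropy of $\widetilde\nu$ with respect to $\nu_1$ is $(1+a)\partial_a\Lambda-\Lambda\le2\partial_a\Lambda$. By the entropy inequality and Lemma~\ref{lem:planted},
\[
 c_1N\widetilde\nu(|R|^3)\le CN\omega^3+2\partial_a\Lambda .
\]
Thus $\partial_u\Lambda\le C_2a(N\omega^3+\partial_a\Lambda)$ for a constant $C_2$. Along the curve $a=e^{-C_2u}$ the terms containing $\partial_a\Lambda$ cancel. With $a_1=e^{-C_2}$, Lemma~\ref{lem:negative} yields
\[
 \Lambda(1,a_1)\le\Lambda(0,1)+C_2N\omega^3\le CN\omega^3 .
\]
Finally, take $w=a_1/(1+a_1)$. H\"older's inequality gives
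\[
 \nu_0\bigl(e^{wc_1N|R|^3}\bigr)\le(\E Z^{-a_1})^{1-w}\,\nu_1\bigl(e^{c_1N|R|^3}\bigr)^w\le e^{CN\omega^3}.
\]
The $L^q$ bounds follow from these exponential moments and from $\E Z=1$.
\end{proof}

\section{Decoupling of the multi-overlaps}\label{app:decouple}

\begin{proof}[Proof of Proposition~\ref{prop:multi}]
For (i), use Lemma~\ref{lem:tilt} with $\lambda=0$. Proposition~\ref{prop:tails} with $\omega=N^{-1/4}$, together with~\eqref{eq:dom}, gives $U\le C/N$.

For (ii), put $x=\Re z$ and $f^-=\varphi(N^{1/3}R^-)$. Under $\nu_x^s$, uniformly in $s$ and $S$ and for each fixed $q$,
\begin{equation}\label{eq:norms}
 \|f^-\|_q=\Ot(1),\qquad
 \|R_S^-\|_q=\Ot(\delta)\ \ (|S|\ge2),\qquad
 \|R_S^-\|_2\le CN^{-1/2}\ \ (|S|\ge3).
\end{equation}
The first two bounds follow from Proposition~\ref{prop:tails}, from~\eqref{eq:dom}, which also holds for $R^-$, and from~\eqref{eq:gronwall} for two replicas. The third is~\eqref{eq:uniformS}. Also $\|f-f^-\|_q=\Ot(\delta^2)$. Symmetry between sites now gives
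\begin{equation}\label{eq:replace}
\begin{split}
 \nu_z(fR_S^2)&=N^{-1}\nu_z(f)+\nu_z(f^-R_S^-\sigma_N^S)+\Ot(N^{-7/6}),\\
 \nu_z\bigl(f^-(R_S^-)^2\bigr)&=\nu_z(fR_S^2)+\Ot(N^{-7/6}).
\end{split}
\end{equation}

Apply Lemma~\ref{lem:incident} with $H=f^-$, taking for $I$ the union of $S$ and the replicas of $f$. By~\eqref{eq:E1} and~\eqref{eq:norms},
\[
 |E_{S'}|\le C_0^{|S|+|S'|}\,\Ot(N^{-7/6}).
\]
Since overlaps are bounded by one, H\"older's inequality gives
\begin{equation}\label{eq:holder}
 \nu_x^s\bigl(|f^-R_S^-R_{S'}^-|\bigr)\le\|f^-\|_q\bigl(\|R_S^-\|_2\|R_{S'}^-\|_2\bigr)^{1-1/q}.
\end{equation}
Taking $q$ large and using~\eqref{eq:E2}, we also have $|E_{S'}|=\Ot(N^{-1})$ for $|S'|\ge3$, uniformly in $S$ and $S'$.

Choose $a\in(0,1)$ with $C_0^a\le r^{-1/2}$. For $|S'|\ge3$ take the geometric mean of the two bounds, with weights $a$ and $1-a$. For $|S'|=2$ use the first bound. In both cases
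\[
 |E_{S'}|\le C_0^{|S|}\,r^{-|S'|/2}\,\Ot(N^{-1-a/6}).
\]
By~\eqref{eq:theta} and~\eqref{eq:coef}, the sum over $S'$ in Lemma~\ref{lem:incident} is at most $C_1^{|S|}\Ot(N^{-1-a/6})$, where $C_1=C_1(r,L,K)$. Insert this into~\eqref{eq:replace} and divide by $1-\theta_S\ge(1-r)/2$. We obtain
\[
 \Bigl|N\nu_z(fR_S^2)-\frac{\nu_z(f)}{1-\theta_S}\Bigr|\le C_1^{|S|}\,\Ot(N^{-a/6}).
\]
The left side is also $\Ot(1)$ uniformly in $S$, by (i) and the argument of~\eqref{eq:holder}. Choose $a'\in(0,1)$ with $C_1^{a'}\le r^{-1/2}$ and take a geometric mean again. This proves (ii) with $c=aa'/7$.
\end{proof}

\end{document}
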